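# A SHORT PROOF OF PELIGRAD'S THEOREM ON THE BLOCKWISE BOOTSTRAP FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Peligrad (1998) proved that the blockwise bootstrapped empirical process of a stationary sequence converges weakly, almost surely, to a Gaussian process. Her dependence assumptions are a polynomial bound on the tails of the covariance series of interval indicators and a variance bound for sums of squared block counts. We give a short, self-contained proof under these assumptions, for an arbitrary marginal distribution on $[0,1]$. Two monotonicity properties of block counts replace the maximal inequalities, uniform variance estimates and restricted chaining of the original argument. As in her theorem, the block length tends to infinity and is constant on dyadic ranges of the sample size. It may now be $O(n^{2/5-a})$, rather than $O(n^{1/3-a})$, for some $a>0$.

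*Key words and phrases.* Block bootstrap, empirical process, almost sure weak convergence, strong mixing, association.

## 0. Introduction.

Künsch (1989) and Liu and Singh (1992) adapted the bootstrap of Efron (1979) to dependent data by resampling blocks of consecutive observations. Almost sure limit theorems for the resulting empirical process were obtained under strong mixing by Naik-Nimbalkar and Rajarshi (1994) and Bühlmann (1994). Peligrad (1998), in her Theorem 2.2, replaced mixing by two moment conditions. She deduced the result for strongly mixing sequences under a weaker polynomial rate, and for associated sequences with suitably decaying covariances. The later papers known to us either use her results, as do Radulović and Wegkamp (2017), or work under other hypotheses, as does Tewes (2016). Her proof is therefore our point of comparison.

That proof bounds the bootstrap variance almost surely and uniformly over all intervals. It requires one discretization for the squared block sums and another for the empirical process, together with the maximal inequality of Móricz, Serfling and Stout (1982) and a strong law from Stout (1974). Tightness is then derived from Bennett's inequality and the restricted chaining theorem in Pollard (1984), with the details referred to Naik-Nimbalkar and Rajarshi (1994). A final transformation passes from uniform to general marginals.

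None of these steps is needed here. We use two observations instead.

1. The bootstrap variance of an interval is bounded by a mean square of block counts, and counts increase with the interval. Hence a sufficiently small cell controls all its subintervals. Given the data, these subintervals produce only $O(n)$ different random variables, so one union bound handles them all. For tightness, variances have to be estimated on just $O(n^{1/5})$ nonrandom intervals.
2. If blocks are not wrapped around the end of the sample and their length is fixed, then $n$ times the bootstrap variance is nondecreasing in $n$. This removes the need for a maximal inequality.

The proof of the main theorem uses only the Markov and Chebyshev inequalities, the Borel–Cantelli lemma, Lindeberg's theorem and the standard approximation theorem for weak convergence.

Several ingredients are borrowed. From Peligrad we keep the separation into an argument for a fixed trajectory and an almost sure variance estimate, the idea of cells of probability somewhat below $l^{-1/2}$ for blocks of length $l$, and the truncation in Lemma 3.1. A conditional exponential bound followed by chaining is the strategy of Naik-Nimbalkar and Rajarshi. Nested quantile grids with inverse-square thresholds appear in Dehling and Taqqu (1989) and, for the bootstrap, in Tewes (2016). Dehling, Durieu and Volný (2009) also approximate by step processes. Counting the subsets cut out of a sample goes back to Vapnik and Chervonenkis (1971), and monotone interpolation along a subsequence is familiar from Etemadi (1981). Our contribution is to combine these devices through the two observations above.

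## 1. Notations.

Let $\{X_i\}_{i\in\mathbb Z}$ be a strictly stationary sequence with values in $[0,1]$, marginal law $\mu$ and distribution function $F$. Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$, and let $\tilde X_1,\tilde X_2,\dots$ be the periodic extension of this sample.

Given a block length $l=l_n$, put $k=\lfloor n/l\rfloor$. Let $T_1,\dots,T_k$ be independent, uniform on $\{1,\dots,n\}$ and independent of the data. The circular block bootstrap [Politis and Romano (1992), Shao and Yu (1993)] is given by

$$F_n^*(t)=\frac1{kl}\sum_{r=1}^k\sum_{i=T_r}^{T_r+l-1}I(\tilde X_i\le t),\qquad B_n^*(t)=\sqrt{kl}\,\bigl(F_n^*(t)-F_n(t)\bigr).$$

The symbols $P^*$, $E^*$ and $\operatorname{var}^*$ refer to the $T_r$, with the whole trajectory $\{X_i\}$ held fixed. The limiting covariance will be

$$\Gamma(s,t)=\lim_{r\to\infty}\sum_{|i|\le r}\operatorname{cov}\bigl(I(X_0\le s),I(X_i\le t)\bigr).\tag{1.1}$$

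An *interval* is a subset of $[0,1]$ of the form $(s,t]$, $(s,t)$ or $[0,t]$. For an interval $A$, put

$$N_{li}(A)=\sum_{j=i}^{i+l-1}I(X_j\in A),\qquad Y_{li}(A)=N_{li}(A)-l\mu(A),$$

$$c_i(A)=\operatorname{cov}\bigl(I(X_0\in A),I(X_i\in A)\bigr),\qquad v_l(A)=\frac{EY_{l1}^2(A)}{l}.$$

With $l=l_n$, define

$$Q_n(A)=\frac1{nl}\sum_{i=1}^nY_{li}^2(A),\qquad V_n(A)=\frac1{nl}\min_{c\in\mathbb R}\sum_{i=1}^n\bigl(Y_{li}(A)-c\bigr)^2.\tag{1.2}$$

The $q$th *dyadic range* is the set of $n$ with $2^q\le n<2^{q+1}$. For such $n$ we write $J=\lceil q/5\rceil$. The supremum norm is $\|\cdot\|$, and $x\ll y$ means $x=O(y)$.

The strong mixing coefficient $\alpha_n$ is the supremum of $|P(D\cap D')-P(D)P(D')|$ over $D\in\sigma(X_i;\,i\le0)$ and $D'\in\sigma(X_i;\,i\ge n)$. The sequence is *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many $X_i$ have nonnegative covariance.

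The results are stated in Section 2. Section 3 constructs the limit and treats a fixed trajectory. Section 4 completes the proof of the main theorem, and Section 5 proves the two applications.

## 2. Results.

**THEOREM 2.1.** *Let $\{X_i\}$ be as in Section 1. Suppose that, for some $a>0$,*

$$l_n\to\infty,\qquad l_n\ll n^{2/5-a},\qquad l_n\text{ is constant on each dyadic range}.\tag{2.1}$$

*Suppose that there are positive constants $C_1,C_2,\gamma$ such that, for every $A=(s,t]$ with $0\le s<t\le1$,*

$$\sup_{r>m}\Bigl|\sum_{i=m}^rc_i(A)\Bigr|\le C_1m^{-\gamma}\qquad(m\ge1),\tag{2.2}$$

$$\operatorname{var}\Bigl(\sum_{i=1}^mY_{l_ni}^2(A)\Bigr)\le C_2\,m\,l_n^4\qquad(1\le m\le n).\tag{2.3}$$

*Then the limit (1.1) exists and is the covariance of a centered Gaussian process $B$ with paths in $D[0,1]$. For almost every trajectory,*

$$B_n^*\to_{\mathscr D}B\quad\text{under }P^*\text{ in the Skorohod topology}.\tag{2.4}$$

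*If $F$ is continuous, then $B$ has continuous paths almost surely.*

**REMARK 2.1.** Conditions (2.2) and (2.3) are Peligrad's (2.9) and (2.10). Her condition $n^h\ll l_n\ll n^{1/3-a}$, with $h>0$, implies the growth conditions in (2.1).

She also requires $n=kl$, which restricts $n$ to multiples of $l_n$. It is enough to assume (2.3) for those $n$. Indeed, for large $q$ the $q$th dyadic range contains such a multiple, so the bound holds for $m\le2^q$. Stationarity and Minkowski's inequality extend it to $m\le2^{q+1}$, with constant $2C_2$. Thus Theorem 2.1 contains her Theorem 2.2.

The next two statements contain her Theorems 2.3 and 2.4.

**THEOREM 2.2.** *Let $\{X_i\}$ be as in Section 1, with $\sum_{i>m}\alpha_i\ll m^{-\gamma}$ for some $\gamma>0$, and assume (2.1). Then the series in (1.1) converges absolutely and the conclusions of Theorem 2.1 hold.*

**THEOREM 2.3.** *Let $\{X_i\}$ be as in Section 1 and associated. Suppose that $X_0$ has a bounded density, that $\sum_{i\ge m}\operatorname{cov}^{1/3}(X_0,X_i)\ll m^{-\gamma}$ for some $\gamma>0$, and that (2.1) holds. Then the series in (1.1) converges absolutely and the conclusions of Theorem 2.1 hold, with $B$ continuous.*

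## 3. Preliminary results.

Each of (2.2) and (2.3) extends to all intervals with the same constants. For $(s,t)$, apply bounded convergence to $(s,t']$ as $t'\uparrow t$. For $[0,t]$, pass to the complement $(t,1]$, which only changes the sign of $Y_{li}$.

**LEMMA 3.1.** *Assume (2.2). For every interval $A$, the series $\sigma^2(A)=\sum_{i\in\mathbb Z}c_i(A)$ converges and $v_l(A)\to\sigma^2(A)$ as $l\to\infty$. There is a constant $C>0$ such that, for all $l,m,j\ge1$ and all intervals $A$,*

$$v_l(A)\le Cj^{-8}\quad\text{if }\mu(A)\le2^{-j},\tag{3.1}$$

$$E\Bigl(\sum_{i=1}^mY_{li}(A)\Bigr)^2\le Cml^2.\tag{3.2}$$

**PROOF.** The series converges by (2.2) and $c_{-i}=c_i$. Also $v_l(A)$ is the average of the sums $\sum_{|i|\le r}c_i(A)$ over $0\le r<l$, so it tends to $\sigma^2(A)$. Since $|c_i(A)|\le\mu(A)$, condition (2.2) bounds each of these sums, and hence $v_l(A)$, by

$$(2p+1)\mu(A)+2C_1p^{-\gamma}$$

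for every integer $p\ge1$. The choice $p=\lceil2^{j/2}\rceil$ gives (3.1). The choice $p=1$ bounds $v_l(A)$ uniformly in $l$ and $A$. Then (3.2) follows from Minkowski's inequality and the identity $\sum_{i=1}^mY_{li}=\sum_{i=1}^lY_{mi}$. □

By stationarity, $\sum_{|i|\le r}\operatorname{cov}(f(X_0),g(X_i))$ is a symmetric bilinear form in $f$ and $g$. Polarization therefore shows that (1.1) exists and that

$$2\Gamma(s,t)=\sigma^2([0,s])+\sigma^2([0,t])-\sigma^2((s,t]),\qquad s\le t.\tag{3.3}$$

Thus $\Gamma$ is the limit of the covariance functions of $l^{-1/2}Y_{l1}([0,\cdot\,])$, and so is nonnegative definite. Let $\{Z(t)\}_{t\in[0,1]}$ be a centered Gaussian family with covariance $\Gamma$. By (3.3), $Z(t)-Z(s)$ has variance $\sigma^2((s,t])$.

We now fix the grids. Put $F^{-1}(u)=\min\{t:F(t)\ge u\}$ and, for $j\ge1$,

$$G_j=\{0,1\}\cup\{F^{-1}(i2^{-j}):0<i<2^j\},\qquad\pi_jt=\max\{g\in G_j:g\le t\}.$$

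The sets $G_j$ increase with $j$. Let $G$ be their union.

A *cell of order $j$* is an open interval $(g,g')$ between consecutive points of $G_j$. Its $\mu$-measure is at most $2^{-j}$. Otherwise some $u=i2^{-j}$ would satisfy $F(g)<u<F(g'-)$, and $F^{-1}(u)$ would lie in $(g,g')$.

A *link of order $j$* is an interval $(\pi_jg,g]$ with $g\in G_{j+1}\setminus G_j$. There are at most $2^j$ cells and at most $2^j$ links of order $j$. For every $t$, the interval $(\pi_jt,t]$ is empty or lies in a cell of order $j$, and $(\pi_jt,\pi_{j+1}t]$ is empty or is a link of order $j$. In particular, (3.1) applies to both cells and links of order $j$.

**LEMMA 3.2.** *Assume (2.2). Almost surely, $Z\circ\pi_j$ converges uniformly to a version $B$ of $Z$ with paths in $D[0,1]$. If $F$ is continuous, then $B$ is almost surely continuous.*

**PROOF.** By (3.1) and the Gaussian tail bound, applied to the links of order $j$,

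$$P\bigl(\|Z\circ\pi_{j+1}-Z\circ\pi_j\|>j^{-2}\bigr)\le2^{j+1}e^{-j^4/(2C)}.$$

By the Borel–Cantelli lemma, the right-continuous step functions $Z\circ\pi_j$ converge uniformly to some $B\in D[0,1]$. Since $E(Z(t)-Z(\pi_jt))^2\le Cj^{-8}$, we have $B(t)=Z(t)$ almost surely for each $t$.

As a uniform limit, $B$ can jump only on the countable set $G$. If $F$ is continuous and $g>0$, then (3.1) gives $\sigma^2((s,g])\to0$ as $s\uparrow g$. Hence $B(g-)=B(g)$ almost surely. □

**PROPOSITION 3.1.** *Assume (2.1) and (2.2). Then (2.4) holds for every trajectory with the following two properties.*

(a) *$V_n(A)\to\sigma^2(A)$ whenever $A=[0,t]$ or $A=(s,t]$ with $s,t\in G$.*

(b) *There is a $K$ such that, for all large $n$, the bound $V_n(A)\le Kj^{-8}$ holds whenever $A$ is a link of order $j<J$, or $j=J$ and $A$ is a subinterval of a cell of order $J$.*

**PROOF.** *Step 1: unwrapping the blocks.* Define

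$$W_n(A)=\frac1{\sqrt{kl}}\sum_{r=1}^k\bigl(N_{lT_r}(A)-E^*N_{lT_r}(A)\bigr),\qquad W_n(t)=W_n([0,t]).$$

Under $P^*$, $W_n(A)$ is a sum of $k$ i.i.d. centered variables bounded by $\sqrt{l/k}$, and $\operatorname{var}^*W_n(A)=V_n(A)$. By (2.1), $l/k\ll n^{-1/5}$.

Each observation lies in exactly $l$ circular blocks, so $B_n^*$ is given by the same formula with $\tilde X_i$ in place of $X_i$. The two counts for the $r$th block differ by at most $l\,I(T_r>n-l+1)$. Therefore

$$E^*\|B_n^*-W_n\|\le\frac{2k}{\sqrt{kl}}\cdot l\cdot\frac ln\le2\sqrt{l/k}\to0.\tag{3.4}$$

*Step 2: a fixed grid.* By (a), polarization and (3.3), the covariance matrix of $(W_n(g))_{g\in G_m}$ tends to that of $(Z(g))_{g\in G_m}$. The summands tend to zero uniformly, so Lindeberg's theorem and the Cramér–Wold device give convergence in law of these vectors. Hence, for each $m$,

$$W_n\circ\pi_m\to_{\mathscr D}Z\circ\pi_m\quad\text{in }D[0,1].\tag{3.5}$$

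*Step 3: leaving the grid.* Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$E^*e^{\lambda W_n(A)}\le\bigl(1+\lambda^2V_n(A)/k\bigr)^k\le e^{\lambda^2V_n(A)}\qquad\text{for }|\lambda|\le\sqrt{k/l}.$$

As $J\ll\log n$, for large $n$ we may take $\lambda=\pm j^4$ for every $j\le J$. For $A$ and $j$ as in (b), Markov's inequality then gives

$$P^*\bigl(|W_n(A)|>j^{-2}\bigr)\le2e^{K-j^2}.\tag{3.6}$$

Fix $m$ and let $n$ be so large that $J>m$. For every $t$,

$$W_n(t)-W_n(\pi_mt)=\sum_{j=m}^{J-1}W_n\bigl((\pi_jt,\pi_{j+1}t]\bigr)+W_n\bigl((\pi_Jt,t]\bigr).$$

As $t$ varies, the $j$th term is zero or one of at most $2^j$ random variables.

The last term depends on $t$ only through which of $X_1,\dots,X_{n+l-1}$ lie in $(\pi_Jt,t]$. If none does, it is zero. Otherwise it equals $W_n((\pi_Jx,x])$, where $x$ is the largest one that does. So it is zero or one of at most $2n\le2^{5J+2}$ random variables.

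All these variables satisfy (3.6), the last group with $j=J$. A union bound yields

$$\limsup_{n\to\infty}P^*\Bigl(\|W_n-W_n\circ\pi_m\|>\sum_{j\ge m}j^{-2}\Bigr)\le2e^K\sum_{j\ge m}2^{5j+2}e^{-j^2}.\tag{3.7}$$

Both series tend to zero as $m\to\infty$.

To conclude, we use Theorem 4.2 of Billingsley (1968). It states that, in a separable metric space with metric $d$, we have $\eta_n\to_{\mathscr D}\xi$ provided that $\xi_{nm}\to_{\mathscr D}\xi_m$ for each $m$, $\xi_m\to_{\mathscr D}\xi$, and $\lim_m\limsup_nP(d(\eta_n,\xi_{nm})>\varepsilon)=0$ for each $\varepsilon>0$.

Take $\eta_n=B_n^*$, $\xi_{nm}=W_n\circ\pi_m$, $\xi_m=Z\circ\pi_m$ and $\xi=B$. The Skorohod distance is at most the uniform distance. The three conditions therefore follow, respectively, from (3.5), from Lemma 3.2, and from (3.4) with (3.7). □

## 4. Proof of Theorem 2.1.

It remains to show that properties (a) and (b) of Proposition 3.1 hold almost surely. By (2.3), for every interval $A$,

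$$EQ_n(A)=v_l(A),\qquad\operatorname{var}Q_n(A)\le C_2\,l^2/n.\tag{4.1}$$

Since $l$ is constant on a dyadic range, (1.2) shows that

$$nQ_n(A)\text{ and }nV_n(A)\text{ are nondecreasing in }n\text{ on each dyadic range}.\tag{4.2}$$

### 4.1. Proof of property (a).

There are countably many intervals to consider, so we may fix one and omit it from the notation. We have

$$V_n=Q_n-\frac1l\Bigl(\frac1n\sum_{i=1}^nY_{li}\Bigr)^2.$$

By (4.1), (3.2) and (2.1), on the $q$th dyadic range,

$$E|V_n-v_l|\ll\frac l{\sqrt n}+\frac ln\ll2^{-q/10}.$$

In this range, select the integers $2^q+\lfloor r(2^q-1)/q\rfloor$ for $0\le r\le q$; they include both ends of the range. The sum of $E|V_n-v_{l_n}|$ over all selected $n$ is finite, because $\sum_q(q+1)2^{-q/10}<\infty$. Since $v_{l_n}\to\sigma^2$, it follows that $V_n\to\sigma^2$ almost surely along the selected integers.

Any $n$ lies between consecutive selected integers $n'\le n\le n''$ of its own range. By (4.2),

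$$n'V_{n'}\le nV_n\le n''V_{n''}.$$

Since $n''/n'\to1$, property (a) follows.

### 4.2. Proof of property (b).

Let $M=2^{q+1}-1$. Let $\mathscr A_q$ consist of the links of order less than $J$ and the cells of order $J$. This family is nonrandom and has at most $2^{J+1}\ll2^{q/5}$ members. By Chebyshev's inequality, (4.1) and (2.1),

$$P\bigl(Q_M(A)>v_l(A)+q^{-8}\text{ for some }A\in\mathscr A_q\bigr)\ll2^{q/5}\,q^{16}\,l^2\,2^{-q}\ll q^{16}2^{-2aq}.$$

By the Borel–Cantelli lemma, almost surely these events occur for only finitely many $q$.

Take $q$ beyond the last occurrence, $n$ in the $q$th range, and $A\in\mathscr A_q$ of order $j$. Since $j\le q$, (4.2) and (3.1) give

$$V_n(A)\le Q_n(A)\le2Q_M(A)\le2(C+1)j^{-8}.\tag{4.3}$$

This is (b) for links.

Now let $A$ be any subinterval of a cell $H$ of order $J$. Choose $c=-l\mu(A)$ in (1.2) and use $0\le N_{li}(A)\le N_{li}(H)$ to get

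$$V_n(A)\le\frac1{nl}\sum_{i=1}^nN_{li}^2(H)\le2Q_n(H)+2l\mu(H)^2.$$

The first term is $O(J^{-8})$ by (4.3). The second is at most $2l\,4^{-J}\ll2^{-aq}\ll J^{-8}$. These bounds do not depend on $A$ or $H$, which proves (b).

Theorem 2.1 now follows from Proposition 3.1 and Lemma 3.2. □

## 5. Proofs of Theorems 2.2 and 2.3.

In each case we verify (2.2) and then (2.3). Once (2.2) is known, Lemma 3.1 is available.

### 5.1. Proof of Theorem 2.2.

The computation is essentially that of Peligrad's Lemma 5.4. Indicators of events in $\sigma(X_0)$ and $\sigma(X_i)$ have covariance at most $\alpha_{|i|}$ in absolute value. This gives (2.2) and the absolute convergence in (1.1).

For $0\le r<l$, the bound $|Y_{li}|\le l$ and (3.2) with $m=1$ alone would be too crude, so we use the uniform bound on $v_l$ from the proof of Lemma 3.1:

$$|\operatorname{cov}(Y_{l1}^2,Y_{l,1+r}^2)|\le EY_{l1}^4\le l^3v_l\ll l^3.$$

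For $r\ge l$ we use Theorem 17.2.1 of Ibragimov and Linnik (1971): if $\xi$ is measurable with respect to $\sigma(X_i;\,i\le0)$ and $\eta$ with respect to $\sigma(X_i;\,i\ge p)$, then $|\operatorname{cov}(\xi,\eta)|\le4\|\xi\|_\infty\|\eta\|_\infty\alpha_p$. It bounds the covariance above by $4l^4\alpha_{r-l+1}$. Summing over $r$ gives

$$\operatorname{var}\Bigl(\sum_{i=1}^mY_{li}^2\Bigr)\ll m\Bigl(l\cdot l^3+l^4\sum_{p\ge1}\alpha_p\Bigr)\ll ml^4,$$

which is (2.3). □

### 5.2. Proof of Theorem 2.3.

We first recall an inequality of Bagai and Prakasa Rao (1991) and Roussas (1991), with its proof. Let $L$ bound the density, and put

$$H_i(u,v)=\operatorname{cov}\bigl(I(X_0>u),I(X_i>v)\bigr).$$

This function is nonnegative by association and is $L$-Lipschitz in each variable. By Fubini's theorem, its integral over $\mathbb R^2$ is $\operatorname{cov}(X_0,X_i)$. If it takes the value $h>0$ somewhere, then it is at least $h/2$ on a square of side $h/(2L)$. Hence

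$$\sup H_i\le2L^{2/3}\operatorname{cov}^{1/3}(X_0,X_i).$$

The terms of (1.1) are values of $H_i$, and $c_i((s,t])$ is a signed sum of four such values. Absolute convergence and (2.2) follow.

For (2.3) we use the monotone domination device of Newman (1984). Regard

$$f=\sum_{i=1}^mY_{li}^2((s,t]),\qquad g=2l\sum_{i=1}^m\bigl(Y_{li}((s,1])+Y_{li}((t,1])\bigr)$$

as functions of $X_1,\dots,X_{m+l-1}$. Note that $Y_{li}((s,t])=Y_{li}((s,1])-Y_{li}((t,1])$, and that both terms on the right are nondecreasing in each coordinate. Also $y\mapsto y^2$ is $2l$-Lipschitz on $[-l,l]$. Hence $g+f$ and $g-f$ are coordinatewise nondecreasing, and association gives

$$0\le\operatorname{cov}(g+f,\,g-f)=\operatorname{var}g-\operatorname{var}f.$$

By (3.2), $\operatorname{var}g\le16Cml^4$. This proves (2.3). □
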